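# Exact Multi-Kink Quantile Regression in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multi-kink quantile regression estimator is the global minimizer of a nonconvex loss, and the known bounds on the cost of computing it exactly are exponential in the number of kinks. We give a procedure that finds this minimizer and verifies its optimality. With probability at least $1-\delta$, it uses a number of arithmetic operations that is polynomial in the sample size and $1/\delta$, with an exponent that does not depend on the numbers of kinks or individuals. Intercepts, slopes and kinks are individual-specific, while the coefficients of additional covariates may have a given common structure. We assume that the data have a joint density with polynomially bounded variation and scale, that each individual has more observations than parameters, and that the numbers of additional covariates and of their distinct coefficients are fixed. The model may be misspecified, the observations may be dependent, and the kinks need not be separated. The same result holds for least squares, where the design may be deterministic if there are no additional covariates. The proof rests on a gap theorem: with high probability, every fit within an inverse polynomial of the minimal loss displays all the slope changes of the minimizer.

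**Keywords:** Dynamic programming, free-knot splines, global optimization, multi-kink quantile regression, panel data analysis, smoothed analysis.

**Running Head:** Exact MKQR

## 1 Introduction

Kink regression describes a response by a continuous piecewise linear function whose break points are estimated from the data. Hansen (2017) studied one kink under squared loss, and Zhong et al. (2022) developed multi-kink quantile regression (MKQR). Sun et al. (2024) brought MKQR to panel data. They fit each individual, select the number of kinks by an information criterion, and search the fitted parameters for a common structure. The theory behind these steps concerns global minimizers of the loss. The computation uses local search, whose sensitivity to starting values is acknowledged in their Remark 1. It is therefore natural to ask whether the estimator that the theory describes can be computed when there are many kinks.

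If the fitted function may jump, the segments decouple and dynamic programming is exact in polynomial time (Bellman, 1961; Bai and Perron, 2003). Continuity destroys this decoupling. For $n$ observations and $K$ kinks, the enumeration methods of Hudson (1966) and Arora et al. (2018) take time $n^{O(K)}$. Mixed-integer formulations (Rebennack and Krasko, 2020) are exact but come with no polynomial bound. Aronov et al. (2006) gave efficient exact algorithms for one kink, and fully polynomial approximation schemes for general $K$, under absolute and squared loss. Such schemes approximate the minimal loss and need not find the minimizer. Fearnhead et al. (2019) gave an exact pruned dynamic program for penalized least squares with kinks at the design points. They assessed its cost empirically and noted that no polynomial algorithm was known. Recently, Narula and Dey (2026) obtained a polynomial algorithm for a single kink shared by several series.

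In this paper, we show that the randomness present in continuously distributed data is enough to make the problem tractable for any number of kinks that leaves fewer parameters than observations. Our procedure never returns a wrong answer, and it stops in polynomial time with high probability. The guarantee covers every bounded data set perturbed by Gaussian noise of inverse polynomial size, so it is a smoothed polynomial bound in the sense of Spielman and Teng (2004) and Beier and Vöcking (2006).

The plan of refining an approximation until it can be certified is taken from Beier and Vöcking (2006), who built on the isolation lemma of Mulmuley et al. (1987). Their results concern binary variables with random linear coefficients, and two obstacles prevent their use here.

First, perturbing one observation need not break a tie between two quantile fits, because both fits may interpolate it. We instead move many observations at once, stretching the design along one of the fits and bending the responses at its kinks. Both fits remain feasible while their losses change at different rates.

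Second, exponentially many kink configurations can lie arbitrarily close to a single fit. We show that the optimal ones are assembled from polynomially many blocks. A volume bound on subgradients then excludes small nonzero slope changes and residuals.

The result has limits. We count exact arithmetic operations and comparisons, and we make no claim about worst-case data. The exponent is large, and we do not claim practical speed. Discrete covariates are not covered. Neither are slopes or kinks shared between individuals, except when a group is pooled completely and treated as one individual.

Section 2 sets out the model and Section 3 the procedure. Section 4 states the theorems. All proofs are in the Supplement that follows.

## 2 Modelling Strategy

For individual $i=1,\dots,m$ and time $j=1,\dots,n_i$, we observe a response $y_{ij}$, a threshold covariate $x_{ij}$ and additional covariates $z_{ij}\in\mathbb R^p$. We fit

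$$c_i+\beta_{i,0}x_{ij}+\sum_{k=1}^{K_i}\beta_{i,k}(x_{ij}-t_{i,k})_+ + z_{ij}^{\rm T}\gamma_i,\qquad \gamma_{i,k}=\gamma_{(\ell)}\ \text{ if }(i,k)\in\Gamma_\ell. \tag{2.1}$$

Here $\Gamma_1,\dots,\Gamma_q$ is a given partition of $\{1,\dots,m\}\times\{1,\dots,p\}$, with $q=0$ if $p=0$. Write $\gamma=(\gamma_{(1)},\dots,\gamma_{(q)})^{\rm T}$. All parameters range over the real line.

The loss is the sum of $\rho$ over the residuals. We consider the check loss $\rho(r)=r\{\tau-I(r<0)\}$, with $\tau_0=\min(\tau,1-\tau)>0$, and the squared loss $\rho(r)=r^2$, for which we put $\tau_0=1/2$. The check loss with $m=1$ and $q=p$ gives the criterion (3.1) of Sun et al. (2024), here minimized without their compactness restrictions.

It is convenient to work with fitted values. Suppose that the threshold values within each individual are distinct. Relabel the $N=\sum_i n_i$ observations as $j=1,\dots,N$, individual after individual, with $x$ increasing within each. Let $\mathcal I$ be the set of *interior* indices, which are neither first nor last in their individual. For $v\in\mathbb R^N$, define the slopes between neighbours in the same individual and the slope changes

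$$s_j(v)=\frac{v_{j+1}-v_j}{x_{j+1}-x_j},\qquad D_j(v)=s_j(v)-s_{j-1}(v)\quad(j\in\mathcal I).$$

The *hinge* $u_j\in\mathbb R^N$ has entries $x_l-x_j$ at the indices $l\ge j$ of the same individual, and zeros elsewhere. The *step* $\mathbf 1_j$ has ones at those indices and zeros elsewhere. The $j$th unit vector is $e_j$. Since $D_l(u_j)=I(l=j)$,

$$v=(\text{a vector affine in $x$ within each individual})+\sum_{j\in\mathcal I}D_j(v)u_j. \tag{2.2}$$

Call a pattern $\sigma\in\{-1,0,1\}^{\mathcal I}$ *admissible* if, for every $i$, its nonzero positions in individual $i$ can be split into at most $K_i$ groups, each consisting of one index or of two consecutive indices with the same sign. Setting entries to zero preserves admissibility. Call $v$ *feasible* if its pattern $(\operatorname{sign}D_j(v))_{j\in\mathcal I}$ is admissible. The next fact is known in the setting of sparsest interpolation; see Debarre et al. (2022).

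**Lemma 2.1.** *A vector $v$ consists of the values of $c_i+\beta_{i,0}x+\sum_k\beta_{i,k}(x-t_{i,k})_+$ at the design points, for some parameters, if and only if it is feasible.*

The proof shows how to recover the parameters from $v$. Write $Z\gamma$ for the vector of covariate terms in (2.1). A *solution* is a pair $(v,\gamma)$ with $v$ feasible. Its residual vector and loss are

$$r=y-v-Z\gamma,\qquad L(v,\gamma)=\sum_{j=1}^N\rho(r_j).$$

Let $L^*$ be the infimum of the loss over solutions. A solution is *$\Delta$-optimal* if its loss is at most $L^*+\Delta$. Throughout, $\|\cdot\|$ is the maximum norm or its induced matrix norm.

## 3 Estimation Procedure

We first compute a scale for the data. For each set $H$ of $p+1$ interior indices of one individual, let $M_H$ be the square matrix with rows

$$\big(D_j(y),D_j(z^{(1)}),\dots,D_j(z^{(p)})\big),\qquad j\in H,$$

where $z^{(k)}\in\mathbb R^N$ holds the $k$th covariate. The procedure is defined when all these matrices are invertible, which holds almost surely under our conditions. Let $x_\circ$ be the smallest distance between threshold values of the same individual, and let $\bar r=\{L(0,0)+1\}/\tau_0$. Take $R$ to be the smallest power of two that is at least the absolute value of every data entry and each of

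$$4,\qquad N,\qquad 1/x_\circ,\qquad \bar r,\qquad 4\bar r\max_H\|M_H^{-1}\|/x_\circ .$$

Starting from the mesh $h=R^{-7}$, we run three stages.

**Stage 1. Preliminary estimation.**

A *grid fit* consists of $r\in h\mathbb Z^N$ and $\gamma\in h\mathbb Z^q$ with $\|r\|,\|\gamma\|\le R$, together with $v=y-Z\gamma-r$. Its *thresholded pattern* has $j$th entry $\operatorname{sign}D_j(v)$ if $|D_j(v)|>R^4h$, and zero otherwise. We keep only grid fits whose thresholded pattern is admissible, and compute their smallest loss $L_h$.

For each $\gamma$ this is a dynamic program over $j=1,\dots,N$. The state records the last two residuals, the number of groups used in the current individual, and the sign of the latest slope change if it is still available for pairing. A transition chooses the next residual. The total cost is $O\{N^2(R/h)^{q+3}\}$ for fixed $p,q$.

**Stage 2. Sign pursuit.**

A *contender* is a retained grid fit with loss at most $L_h+R^{10}h$. For $j\in\mathcal I$, set $\hat\sigma_j=s\in\{-1,1\}$ if all contenders have thresholded sign $s$ at $j$, and set $\hat\sigma_j=0$ otherwise. Let $P$ be the set of observations at which the residuals of the contenders are neither all positive nor all negative.

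Each such decision requires the dynamic program to be rerun with one sign forbidden at one position. Thus $O(N)$ runs suffice.

**Stage 3. Final estimation and verification.**

Let $J=\{j:\hat\sigma_j\ne0\}$. Form the matrix $X$ whose columns are an intercept and a linear term for each individual, the hinges $u_j$ for $j\in J$, and the columns of $Z$.

- For the check loss, require the submatrix $X_P$ with rows in $P$ to be square and invertible. Fit $y$ by interpolation on $P$, and let $\hat r$ be the residual vector. Put $w_j=\tau-I(\hat r_j<0)$ for $j\notin P$, and determine $w_P$ from $X^{\rm T}w=0$.
- For the squared loss, require $X$ to have full column rank. Regress $y$ on $X$, let $\hat r$ be the residual vector, and put $w=2\hat r$.

Return the fit if it passes three checks.

1. It is feasible.
2. For every $j$, $w_j$ is a subgradient of $\rho$ at $\hat r_j$.
3. We have $s\,w^{\rm T}u_j\le0$ for every $j\in\mathcal I\setminus J$ and $s=\pm1$ such that replacing $\hat\sigma_j$ by $s$ gives an admissible pattern.

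If a requirement or a check fails, halve $h$ and return to Stage 1.

**Remark 1.** Stage 1 is a discretization of the kind used by Aronov et al. (2006) and Goldberg et al. (2014). The interpolation in Stage 3 is a basic solution of linear quantile regression (Koenker and Bassett, 1978). The issue is whether a mesh of inverse polynomial size is fine enough for the checks to succeed.

## 4 Theoretical Properties

Let $\omega\in\mathbb R^d$, $d=N(p+2)$, collect all the data in their original order. We use two conditions.

**(C1)** $n_i>2K_i+2+p$ for every $i$.

**(C2)** The vector $\omega$ has a density $\pi$. For some $\phi\ge1$, every coordinate $k$ and every $t>0$,

$$\int|\pi(\omega+te_k)-\pi(\omega)|\,d\omega\le\phi t,\qquad \Pr(|\omega_k|>t)\le\phi/t.$$

Condition (C1) says that each individual has more observations than parameters. Condition (C2) allows Cauchy tails. It holds with constant $\phi$ for independent draws from a regression with a Lipschitz regression function, regressors that are normal or uniform on a box, and normal or Student errors. It holds for dependent Gaussian data with bounded means, variances and precision matrix. It also holds, with $\phi=O(1/\varsigma)$, for arbitrary bounded data plus independent $N(0,\varsigma^2)$ noise, $\varsigma\le1$. Neither condition requires (2.1) to be correct.

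**Theorem 4.1.** *(Exact computation). Consider the check loss under (C1).*

*(1) Whenever the procedure stops, it returns a global minimizer.*

*(2) There is a constant $C$, depending only on $p$ and $q$, such that under (C2), for every $\delta\in(0,1)$, with probability at least $1-\delta$ the procedure stops within*

$$\left(\frac{N\phi}{\tau_0\delta}\right)^{C}$$

*arithmetic operations and comparisons.*

The procedure does not use $\phi$ or $\delta$, and the exponent does not involve $m$ or the $K_i$. The reason is the following property of the loss.

**Theorem 4.2.** *(Gap). Consider the check loss under (C1) and (C2). The minimizer $(v^*,\gamma^*)$, with residuals $r^*$, is almost surely unique. There is $C=C(p,q)$ such that, for every $\delta\in(0,1)$ and $\Delta=\{N\phi/(\tau_0\delta)\}^{-C}$, with probability at least $1-\delta$ every $\Delta$-optimal solution satisfies*

$$\operatorname{sign}\{D_j(v^*)\}\,D_j(v)\ge\Delta\quad\text{whenever }D_j(v^*)\ne0, \tag{4.1}$$

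$$\operatorname{sign}(r_j^*)\,r_j\ge\Delta\quad\text{whenever }r_j^*\ne0. \tag{4.2}$$

Uniqueness refers to the fitted values and $\gamma$. Different kink locations can give the same values at the design points.

**Theorem 4.3.** *(Least squares). Theorems 4.1 and 4.2, with (4.2) omitted, hold for the squared loss. If $p=0$, they also hold for this loss when only the response vector satisfies (C2) and the design is deterministic, with $|x_j|\le\phi$ and $x_\circ\ge1/\phi$.*

The second statement covers an equally spaced time trend observed with Gaussian noise. Theorem 4.2 has no such extension to the check loss. For the design $1,2,3,4$, a median regression line with residual signs $+,-,-,+$ is optimal and is not unique.

**Corollary 4.4.** *(Preliminary estimation for a panel). Suppose that the data of each individual separately satisfy (C2), and that $n_i>2K^*+2+p$ for all $i$. With probability at least $1-\delta$, the exact individual fits and minimal losses for all $i\le m$ and all numbers of kinks $0,\dots,K^*$ are obtained within $\{N\phi/(\tau_0\delta)\}^{C(p)}$ operations.*

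These are the quantities needed to evaluate the information criterion of Sun et al. (2024) and to begin their homogeneity pursuit. The corollary allows any dependence between individuals, including common regressors.

**Remark 2.** The results also hold when kinks are restricted to the observed threshold values. One allows only groups of one index in the definition of admissibility, and the proofs are otherwise unchanged.

## Supplement

### A Notation and preliminary lemmas

*Proof of Lemma 2.1.* At the design points, a hinge located in $[x_j,x_{j+1}]$ is a convex combination of $u_j$ and $u_{j+1}$. A hinge located outside the range of the design is affine. Hence each nonzero $D_j(v)$ receives a contribution of its own sign from some kink. Assigning $j$ to such a kink gives the required groups.

Conversely, use (2.2). A group $\{j\}$ gives a kink at $x_j$ with coefficient $D_j(v)$. A group $\{j,j+1\}$ gives one kink with coefficient $D_j(v)+D_{j+1}(v)$, located at the average of $x_j$ and $x_{j+1}$ with weights $|D_j(v)|$ and $|D_{j+1}(v)|$. ∎

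We assume (C1) from now on.

**Lemma A.1.** *If $R$ is defined, a minimizer exists. Every $1$-optimal solution has $\|r\|,\|\gamma\|\le R$, $\|v\|\le R^3$ and $|s_j(v)|\le R^5$. In every individual it has a residual of absolute value at least $1/R$.*

*Proof.* The loss is at most $L(0,0)+1$, so $\|r\|\le\bar r$. At most $2K_i$ of the $n_i-2$ slope changes of individual $i$ are nonzero. By (C1), they vanish on a set $H$ of $p+1$ indices. Then $(D_j(r))_{j\in H}=M_H(1,-\gamma_i^{\rm T})^{\rm T}$, and so

$$\max(1,\|\gamma_i\|)\le \frac{4\|M_H^{-1}\|}{x_\circ}\max_{j\text{ in individual }i}|r_j|.$$

The stated bounds follow. The feasible set is closed, so these bounds also give existence. ∎

Let $Q$ be an integer exceeding $N$, $1/\tau_0$ and a large constant depending on $p,q$. A *regular cube* $\mathcal K\subset\mathbb R^d$ is an axis-parallel cube of side $1/Q$ on which all entries are at most $Q$ in absolute value and $x_\circ\ge1/Q$. The ordering of the observations is constant on $\mathcal K$, and there

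$$|D_j(v)|\le4Q\|v\|,\qquad \|u_j\|\le2Q,\qquad \|Z\gamma\|\le pQ\|\gamma\|.$$

For the deterministic design of Theorem 4.3, the cube extends only in the $y$ coordinates and $d=N$.

Until Section D we work in one regular cube, and *fraction* means volume relative to that of the cube. Constants $C$ depend only on $p$, $q$ and previously fixed exponents. To *choose a number small* is to set it equal to $Q^{-C}$ with a sufficiently large integer $C$, given the earlier choices. The sets whose volumes we bound are semialgebraic, hence measurable.

**Lemma A.2.** *There is $R_0=Q^{C}\ge Q$ such that the set $\Omega\subset\mathcal K$ on which $R$ is defined and at most $R_0$ omits a fraction at most $1/Q$.*

*Proof.* Suppose that $F$ is affine in each of $k$ independent variables, uniform on intervals of length $1/Q$, and that their product has coefficient $a\ne0$. Conditioning on all but one variable and using induction gives $\Pr(|F|\le|a|\epsilon^k)\le2kQ\epsilon$.

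Let $H=\{j_0<\dots<j_p\}$. Apply this bound to $\det M_H$ as a function of $y_{j_0+1},z^{(1)}_{j_1+1},\dots,z^{(p)}_{j_p+1}$, with all other data fixed. The coefficient $a$ is a triangular determinant with diagonal entries $1/(x_{j+1}-x_j)\ge1/(2Q)$, $j\in H$. Choose $\epsilon$ small, take a union over the at most $N^{p+1}$ sets $H$, and apply Cramer's rule. ∎

**Lemma A.3.** *Let $B$ be a subset of a cube of side $\ell$ and dimension at most $d$. Let $T_s$, $s\in[0,t_0]^k$, be a measurable family of injective volume-preserving maps on $B$ that move each coordinate by at most $\ell/(2d)$. If $\{s:\omega\in T_sB\}$ has measure at most $\epsilon$ for every $\omega$, then $B$ occupies a fraction at most $3\epsilon/t_0^k$ of the cube.*

*Proof.* All the images lie in a cube whose volume is larger by a factor at most $(1+1/d)^d<3$. Apply Fubini's theorem to $t_0^k\operatorname{vol}(B)=\int\operatorname{vol}(T_sB)\,ds$. ∎

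### B Isolation of the minimizer

Call $\omega\in\Omega$ *$(\mu,\Delta)$-isolated* if any two $\Delta$-optimal solutions satisfy $\|v-v'\|\le\mu$ and $\|\gamma-\gamma'\|\le\mu$.

**Proposition B.1.** *For either loss and every $\mu=Q^{-c}$ with $c\ge1$, there is $\Delta=Q^{-C}$ such that the points of $\Omega$ that are not $(\mu,\Delta)$-isolated occupy a fraction at most $\mu$. In particular, the minimizer is unique almost everywhere on $\Omega$.*

*Proof.* **Step 1. An exceptional set.** Put $\nu=\mu/Q^3$. Let $\mathcal A$ be the set of affine functions $A(x,z)$ with coefficients in $\nu\mathbb Z\cap[-R_0^7,R_0^7]$. It has at most $Q^C$ members. Write $A_l=A(x_l,z_l)$, and for $a<b$ in the same individual define

$$\Psi_{a,b,A}=\sum_{l=a}^b\{\tau-I(y_l<A_l)\}(x_b-x_l).$$

For the check loss, let $\mathcal X$ be the set on which some $|y_l-A_l|$ or some $|\Psi_{a,b,A}|$ is less than $\chi$. For the squared loss, let $\mathcal X$ be empty.

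Each event of the first kind has fraction at most $2Q\chi$. With all data except $x_a$ fixed, $\Psi_{a,b,A}$ equals one of two affine functions of $x_a$, with slopes $-\tau$ and $1-\tau$. So each event of the second kind has fraction at most $4Q\chi/\tau_0$. Choose $\chi$ small, so that $\chi\le\tau_0\nu/(4R_0)$ and $\mathcal X$ has fraction at most $\mu/2$.

**Step 2. Moves that separate two solutions.** Call $\omega\in\Omega\setminus\mathcal X$ *bad* if it is not $(\mu,\Delta)$-isolated, where $\Delta\le1$. We give every bad point one of at most $Q^C$ labels. A label determines a vector field $V$ and functions $\lambda,\lambda'$ on the data space. For some $t_0=Q^{-C}$, each bad $\omega$ with that label will have the following properties.

(a) The quantities $V,\lambda,\lambda'$ are constant on $\{\omega+tV(\omega):|t|\le t_0\}$. There $t_0\|V\|\le1/(2dQ)$ and $|\lambda-\lambda'|\ge\chi$.

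(b) For $|t|\le t_0$,
$$L^*(\omega+tV)\le L^*(\omega)+\Delta+\min(\lambda t,\lambda't)+\chi|t|/4.$$

Neither the set of labels nor $t_0$ will depend on $\Delta$.

Take $\Delta$-optimal solutions $(v,\gamma)$ and $(v',\gamma')$ that violate isolation, with residuals $r,r'$. To obtain (b), we carry both solutions along with the data, keeping them feasible, so that their losses change by $\lambda t$ and $\lambda't$ up to errors of at most $\chi|t|/4$.

In this proof a hat denotes rounding to a multiple of $\epsilon$. We choose $\epsilon$ small after $\chi$, and $t_0$ small after $\epsilon$. The label records the cases, indices, rounded numbers and member of $\mathcal A$ used below. By Lemma A.1, there are at most $Q^C$ possibilities.

*Case 1: $|\gamma_{(\ell)}-\gamma'_{(\ell)}|\ge\nu$ for some $\ell$.* Choose $(i,k)\in\Gamma_\ell$ and an observation $j$ of individual $i$ with $|r_j'|\ge1/R_0$. Let $w$ be the derivative of $\rho$ at $r_j'$, so that $|w|\ge\tau_0/R_0$. Increase $z_j^{(k)}$ by $t$ and $y_j$ by $t\hat\gamma_{(\ell)}$, leaving both solutions unchanged. Then $r_j$ changes by at most $\epsilon|t|$, and $r_j'$ changes by $t(\hat\gamma_{(\ell)}-\gamma'_{(\ell)})$. Properties (a) and (b) hold with

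$$\lambda=0,\qquad \lambda'=\hat w\,(\hat\gamma_{(\ell)}-\hat\gamma'_{(\ell)}).$$

In the remaining cases $\|\gamma-\gamma'\|<\nu$. Put $g=v'-v$. After exchanging the solutions if necessary, $g_{j^*}>\mu$ for some $j^*$.

*Case 2: squared loss.* Here $r_{j^*}-r'_{j^*}\ge\mu/2$. Increase $y_{j^*}$ by $t$, and take $\lambda=2\hat r_{j^*}$ and $\lambda'=2\hat r'_{j^*}$.

*Case 3: check loss.* We use two elementary moves. Each preserves the patterns of $v$ and $v'$ for small $|t|$.

A *hinge move* is available at $j$ if $j\notin\mathcal I$ or $\max\{|D_j(v)|,|D_j(v')|\}\ge\nu/4$. If $j\notin\mathcal I$ or $|D_j(v')|\ge\nu/4$, subtract $tu_j$ from $v'$. Otherwise add $tu_j$ to both $y$ and $v$. Either way, $r$ is unchanged and $r'$ increases by $tu_j$.

A *step move* is available at $j$ if $j$ is first in its individual or $|s_{j-1}(g)|\ge\nu/2$. If $j$ is first, subtract $t\mathbf 1_j$ from $v'$. Otherwise put $s=s_{j-1}(v)$, $s'=s_{j-1}(v')$ and $\alpha=t/(\hat s-\hat s')$, and replace

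$$(x,\ y,\ v,\ v')\quad\text{by}\quad(x+\alpha\mathbf 1_j,\ \ y+\alpha\hat s\mathbf 1_j,\ \ v+\alpha s\mathbf 1_j,\ \ v'+\alpha s'\mathbf 1_j).$$

This stretches one gap of the design and leaves every slope of $v$ and $v'$ exactly unchanged. Up to errors of at most $4\epsilon|t|/\nu$ in each entry, $r$ is unchanged and $r'$ increases by $t\mathbf 1_j$.

Let $a\le j^*$ be the smallest index of the same individual such that $|s_l(g)|<\nu$ for all $a\le l<j^*$. Then $g_a\ge\mu-2Q\nu$. Either $a$ is first or $|s_{a-1}(g)|\ge\nu$, so a step move is available at $a$. We define an index $b$ and a vector $\psi$ as follows.

- If $a$ is last in its individual, put $b=a$ and $\psi=\mathbf 1_a=e_a$. If it is not last and a step move is available at $a+1$, put $b=a$ and $\psi=\mathbf 1_a-\mathbf 1_{a+1}=e_a$.
- Otherwise $|s_a(g)|<\nu/2$. Then $a$ is first or $|D_a(g)|>\nu/2$, so a hinge move is available at $a$. Let $b$ be the next index at which a hinge move is available. It exists in the same individual, because the last index qualifies. Put
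$$\psi=(x_b-x_a)\mathbf 1_a-u_a+u_b.$$
Thus $\psi_l=x_b-x_l$ for $a\le l\le b$, and $\psi_l=0$ elsewhere.

In each case a combination of available moves adds $t\psi$ to $r'$ and leaves $r$ unchanged, up to errors of at most $8Q\epsilon|t|/\nu$ in each entry.

For $a<l<b$, both $|D_l(v)|$ and $|D_l(v')|$ are below $\nu/4$. Hence $|s_l(g)|\le N\nu/2$ for $a\le l<b$, and

$$r_l-r_l'=g_l+\{Z(\gamma'-\gamma)\}_l\ge\mu-(2+N+p)Q\nu\ge3\mu/4,\qquad a\le l\le b.$$

On the same indices, $(v+v')/2$ is within $NQ\nu/2$ of an affine function of $x$. Rounding coefficients gives $A\in\mathcal A$ with

$$|(r_l+r_l')/2-(y_l-A_l)|\le\mu/8,\qquad a\le l\le b.$$

Let $U=\{l\in[a,b]:y_l>A_l\}$. The last two displays imply that $r_l\ge\mu/4$ on $U$ and $r_l'\le-\mu/4$ on $[a,b]\setminus U$.

Finally, subtract $t\psi_l$ from $y_l$ for $l\in U$. Apart from the rounding errors, the total effect is that $r_l$ decreases by $t\psi_l$ on $U$, while $r_l'$ increases by $t\psi_l$ off $U$. These residuals stay away from zero, so the losses change at the rates

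$$\lambda=-\tau\sum_{l\in U}\psi_l,\qquad \lambda'=(\tau-1)\sum_{l\notin U}\psi_l.$$

If $b=a$, then $|\lambda'-\lambda|\ge\tau_0$. If $b>a$, then $\lambda'-\lambda=\Psi_{a,b,A}$. In both cases $|\lambda'-\lambda|\ge\chi$. The rounding errors change each loss by at most $8NQ\epsilon|t|/\nu\le\chi|t|/4$, which proves (b).

Given the label, the velocity $V$ of the data and the two rates depend only on $U$ and, when $b>a$, on the differences $x_l-x_a$ for $l\ge a$ in that individual. When $b>a$, the only stretch is to the left of $a$, so it preserves these differences. The set $U$ is preserved for $|t|\le t_0$, because $|y_l-A_l|\ge\chi$ and $\|V\|\le Q^C$. This proves (a).

**Step 3. Bad points are rare.** Let $B$ be the set of bad points that can receive a given label, and put $T_t\omega=\omega+tV(\omega)$. Suppose that $\omega$ and $T_t\omega$ both lie in $B$, with $|t|\le t_0$. Apply (b) at $\omega$ with $t$ and at $T_t\omega$ with $-t$, and add. This gives

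$$0\le2\Delta-|\lambda-\lambda'||t|+\chi|t|/2,\qquad\text{so}\qquad |t|\le4\Delta/\chi.$$

If $T_t\omega=T_{t'}\omega'$ with $\omega,\omega'\in B$ and $t,t'\in[0,t_0]$, then (a) gives $V(\omega)=V(\omega')$. Thus $\omega'=T_{t-t'}\omega$. It follows that each $T_t$ is injective on $B$ and that $|t-t'|\le4\Delta/\chi$.

On each of the finitely many pieces with $U$ fixed, $T_t$ translates $x$ and $z$ by constants and $y$ by a function of $x$. So it preserves volume. By Lemma A.3, $B$ has fraction at most $12\Delta/(\chi t_0)$. Choose $\Delta$ small, so that the sum over labels is at most $\mu/2$.

This proves the first assertion. Letting $c\to\infty$ gives uniqueness almost everywhere. ∎

### C Exclusion of small slope changes and residuals

**Proposition C.1.** *There is $\kappa=Q^{-C}$ such that, at all points of $\Omega$ outside a fraction $2/Q$, the minimizer is unique and all its nonzero slope changes exceed $\kappa$ in absolute value. For the check loss, so do all its nonzero residuals.*

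For a minimizer $(v,\gamma)$, write

$$O=\{j\in\mathcal I:D_j(v)=0\},\qquad \mathcal V_O=\{v':D_j(v')=0\text{ for all }j\in O\}.$$

Every vector of $\mathcal V_O$ sufficiently near $v$ has the same pattern as $v$ and is therefore feasible. We use this fact repeatedly.

*Proof for the check loss.* **Step 1. Localization.** Choose $\mu$ small, so that $48NQ^2\mu<\tau_0/R_0$, and take $\Delta$ from Proposition B.1. Call a point *good* if it is $(\mu,\Delta)$-isolated and its minimizer is unique. The other points of $\Omega$ have fraction at most $1/Q$.

Fix $x$, and divide the remaining coordinates into cubes of a small side $\zeta$. Consider one such cube $\mathcal S$ that contains a good point $\omega^0$, with minimizer $(v^0,\gamma^0)$. Moving the data within $\mathcal S$ changes the loss of a solution with $\|\gamma\|\le R_0$ by at most $N\zeta(1+pR_0)\le\Delta/2$. Hence the minimizer at any good point of $\mathcal S$ is $\Delta$-optimal at $\omega^0$, and lies within $\mu$ of $(v^0,\gamma^0)$.

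In each individual choose an *anchor*, an observation whose residual at $\omega^0$ has absolute value at least $1/R_0$. For all data in $\mathcal S$ and all solutions within $\mu$ of $(v^0,\gamma^0)$, each anchor residual keeps its sign and exceeds $1/(2R_0)$ in absolute value.

**Step 2. There are few blocks.** At a good point of $\mathcal S$, split $O$ into *blocks* by cutting wherever successive elements differ by more than two. The *span* of a block $E$ is the index interval $[\min E-1,\max E+1]$. Each span lies in one individual, and different spans are disjoint. The constraints defining $\mathcal V_O$ therefore decouple across spans. This is the decoupling at kinks between design points used by Hudson (1966). An observation $l$ outside all spans has $e_l\in\mathcal V_O$, so its residual is zero.

We claim that all blocks arising at good points of $\mathcal S$ belong to one family $\mathcal E$ of at most $N^4$ sets. Put $J_0=\{j:|D_j(v^0)|>4Q\mu\}$. Then $J_0\cap O=\emptyset$, and $|D_j(v)|\le8Q\mu$ off $J_0$.

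Call $j\notin O$ a *hole* if $j-1,j+1\in O$. A hole uses a kink by itself. Suppose that one individual has three holes outside $J_0$. Subtracting their terms $D_j(v)u_j$ frees three kinks and changes $v$ by at most $48Q^2\mu$. Now take an observation of that individual whose original residual is at least $1/R_0$ in absolute value, and alter its fitted value to make its residual zero. This affects at most three slope changes, so the result is feasible. The loss has changed by at most $48NQ^2\mu-\tau_0/R_0<0$, a contradiction.

Every block is thus an interval from which $J_0$ and at most two further indices have been removed. This proves the claim.

**Step 3. A slice of the data.** Fix one coordinate $\xi$ of the minimizer, either $D_j(v)$ or $r_j$, and fix its sign. Let $B$ be the set of good points of $\mathcal S$ at which $\xi$ has this sign and $0<|\xi|\le\kappa$, where $\kappa<1/(2R_0)$. If $\xi=r_j$, we may assume that $j$ is not an anchor, since otherwise $B$ is empty. Put $u=u_j$ in the first case and $u=e_j$ in the second.

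For each $\ell\le q$, choose $(i,k)\in\Gamma_\ell$ and select the $k$th covariate of the anchor of individual $i$. Starting from any base point $(y,z)\in\mathcal S$, consider the slice obtained by adding $tu$ to $y$ and $\theta_\ell$ to the $\ell$th selected covariate. We bound the measure of those $(t,\theta)\in\mathbb R^{1+q}$ that give points of $B$.

Let $\tilde L$ be the loss at the base point, with $\rho$ replaced by its relevant linear branch at the anchors, and also at $j$ if $\xi=r_j$. For $E\in\mathcal E$, let $F_E(\gamma)$ be the infimum of the part of $\tilde L(\cdot,\gamma)$ on the span of $E$, subject to $D_l=0$ for $l\in E$. Each $F_E$ is either identically $-\infty$ or a finite polyhedral convex function with subgradients of norm at most $pNQ$. Let $G$ be the sum of the finite ones.

Take a point of $B$ on the slice, with minimizer $(v,\gamma)$ and zero set $O$. Put $\tilde v=v-tu$ if $\xi=D_j(v)$, and $\tilde v=v$ otherwise. In the first case $u\in\mathcal V_O$, because $j\notin O$. Near the minimizer, the loss equals

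$$\tilde L(\tilde v,\gamma)-(W\theta)^{\rm T}\gamma$$

plus a term depending only on $t$. Here $W$ is a fixed diagonal matrix with entries in $\{\tau,\tau-1\}$. The displayed function is convex and has a strict local minimum on $\mathcal V_O\times\mathbb R^q$ at $(\tilde v,\gamma)$. That point is therefore its unique global minimizer there. Writing $F_O$ for the sum of $F_E$ over the blocks of $O$, we obtain

$$W\theta\in\partial F_O(\gamma). \tag{C.1}$$

On the span of a block $E$, the vector $\tilde v$ is the unique minimizer in the definition of $F_E(\gamma)$. Outside the spans, it equals $y-Z\gamma$ at the base point. Consequently $\xi-t$ is determined by $\gamma$ and by the blocks, if any, whose spans contain $j-1$, $j$ and $j+1$. For a given $\gamma$, it takes at most $(N^4+1)^3\le8N^{12}$ values. So the possible $t$ form a set of measure at most $16N^{12}\kappa$.

**Step 4. The volume bound.** Fix $t$ and $\gamma$. Suppose that $\theta$ and $\theta'$ both give points of $B$ whose minimizers have this $\gamma$. The anchor residuals keep their signs, so passing from $\theta$ to $\theta'$ changes the losses of both minimizers by the same amount. By uniqueness, the two minimizers coincide.

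Thus (C.1) holds with a single $O$ for all such $\theta$. Since $G-F_O$ is convex, $\partial G(\gamma)$ contains a translate of $\partial F_O(\gamma)$. These $\theta$ therefore have volume at most $\tau_0^{-q}\operatorname{vol}\partial G(\gamma)$.

The functions $F_O$ are polyhedral and finite in number, so they have finitely many distinct subdifferentials. By (C.1), all $\gamma$ with $\operatorname{vol}\partial G(\gamma)=0$ together account for a null set of $\theta$. The remaining $\gamma$ are finite in number. By monotonicity of $\partial G$, their subdifferentials have disjoint interiors, and all lie in a cube of side $2pN^5Q$. Hence the measure of $B$ on the slice is at most

$$16N^{12}\kappa\,\tau_0^{-q}\sum_\gamma\operatorname{vol}\partial G(\gamma)\le16N^{12}\kappa\,(2pN^5Q/\tau_0)^q.$$

If $q=0$, Step 3 alone gives this bound, with the last factor read as one.

Apply Lemma A.3 in $\mathcal S$ to the translations indexed by $(t,\theta)\in[0,\zeta/(4dQ)]^{1+q}$. It shows that $B$ occupies a fraction at most $Q^C\kappa$ of $\mathcal S$, with $C$ independent of $\kappa$. Sum over the at most $4N$ choices of coordinate and sign, choose $\kappa$ small, and average over $\mathcal S$ and $x$. ∎

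*Proof for the squared loss.* Let $\mu\le1/Q$ be chosen below, take $\Delta$ from Proposition B.1, and put $\kappa=\Delta/4$. Fix $j\in\mathcal I$ and a set $H$ of $p+1$ other interior indices of the same individual. Let $B$ be the set of $(\mu,\Delta)$-isolated points with a unique minimizer for which $H\subset O$ and $0<|D_j(v)|\le\kappa$. By (C1), it suffices to bound these at most $N^{p+2}$ sets.

Define $b\in\mathbb R^N$ by

$$b^{\rm T}f=D_j(f)+\sum_{l\in H}a_lD_l(f)\qquad(f\in\mathbb R^N),$$

where $(a_l)$ has the smallest Euclidean norm subject to $b^{\rm T}z^{(k)}=0$ for $k\le p$. On $\Omega$, the bound on $M_H^{-1}$ shows that $b$ exists and that $\|b\|\le Q^C$. It depends only on $(x,z)$, and it satisfies $b^{\rm T}Z=0$ and $b^{\rm T}u_j=1$.

Suppose that the responses $y$ and $y+tb$, with $|t|\le1$, both give points of $B$, with minimizers $(v,\gamma)$ and $(v',\gamma')$. Passing from one response to the other changes the difference between the losses of these two solutions by

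$$2|t|\,|b^{\rm T}(v-v')|=2|t|\,|D_j(v)-D_j(v')|\le4\kappa$$

in absolute value. So $(v',\gamma')$ is $\Delta$-optimal at $y$ and lies within $\mu$ of $(v,\gamma)$.

Both minimizers have a nonzero slope change at $j$, so their residuals at their own data are orthogonal to $u_j$. Subtracting the two equations gives

$$|t|=\big|u_j^{\rm T}\{v'-v+Z(\gamma'-\gamma)\}\big|\le2NQ(1+pQ)\mu.$$

The maps $y\mapsto y+tb(x,z)$ are injective and preserve volume. Lemma A.3 bounds the fraction of $B$ by $Q^C\mu$, with $C$ independent of $\mu$. Choosing $\mu$ small completes the proof. ∎

### D Proofs of the theorems

We treat both losses together, so that Theorem 4.3 is proved at the same time.

*Proof of Theorem 4.2.* In a regular cube, take $\kappa$ from Proposition C.1 and apply Proposition B.1 with $\mu=\kappa/Q^3$. Decrease the resulting $\Delta$ if necessary, so that $\Delta\le\kappa/2$. At an isolated point, the slope changes and residuals of a $\Delta$-optimal solution are within $\kappa/2$ of those of the minimizer. Therefore, outside a fraction $4/Q$ of the cube, we have $R\le R_0$, uniqueness, (4.1) and, for the check loss, (4.2).

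To pass to the law of the data, let $U$ be uniform on $[0,1/Q]^d$ and independent of $\omega$. By (C2), the total variation distance between the laws of $\omega$ and $\omega+U$ is at most $d\phi/Q$. Given $\omega$, the vector $\omega+U$ is uniform on a cube. This cube is regular unless some $|\omega_k|$ exceeds $Q-1$ or two threshold values of one individual are within $2/Q$.

The first event has probability at most $d\phi/(Q-1)$. The density of a difference of two coordinates inherits the translation inequality in (C2), so it has variation at most $\phi$ and is bounded by $\phi$. The second event thus has probability at most $2N^2\phi/Q$. For the deterministic design of Theorem 4.3, only $y$ is perturbed, and the conditions on $x$ hold once $Q\ge\phi$.

The total probability of failure is at most $CN^2\phi/Q$. Take $Q=\lceil CN^2\phi/(\tau_0\delta)\rceil$ with $C$ large. The conclusions remain true when $\Delta$ is decreased, which gives its stated form. Letting $\delta\to0$ gives almost sure uniqueness. ∎

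*Proof of Theorem 4.1.* We first relate grid fits to solutions.

Round the residuals and $\gamma$ of a minimizer towards zero, to multiples of $h$. By Lemma A.1 this gives a grid fit, and its loss is at most $L^*$. Each slope change moves by at most $4R(1+pR)h\le R^4h$. So the thresholded pattern is obtained from the pattern of the minimizer by setting some entries to zero. The rounded fit is therefore retained, and $L_h\le L^*$.

Conversely, *repair* a retained grid fit by subtracting $D_j(v)u_j$ for every $j$ with $|D_j(v)|\le R^4h$. The result is a solution whose pattern is the thresholded pattern. The repair moves each fitted value by at most $2NR^5h\le R^7h\le1$, and changes the loss by at most $R^{10}h$. Thus $L^*\le L_h+R^{10}h$.

It follows that every rounded minimizer is a contender, and that every repaired contender is $2R^{10}h$-optimal.

*Part (1).* Let $(v^*,\gamma^*)$ be a minimizer. Since its rounding is a contender, its pattern agrees with $\hat\sigma$ on $J$. If $j\notin J$ and $D_j(v^*)$ has sign $s\ne0$, then replacing $\hat\sigma_j$ by $s$ gives an admissible pattern. So check 3 gives $D_j(v^*)\,w^{\rm T}u_j\le0$. By check 2, (2.2) and $X^{\rm T}w=0$,

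$$L^*\ge\sum_j\rho(\hat r_j)+w^{\rm T}(r^*-\hat r)=\sum_j\rho(\hat r_j)-\sum_{j\in\mathcal I\setminus J}D_j(v^*)\,w^{\rm T}u_j\ge\sum_j\rho(\hat r_j).$$

The returned fit is feasible by check 1, so it is a global minimizer.

*Part (2).* Work on the event constructed in the proof of Theorem 4.2, and suppose that $2R^{10}h\le\Delta$. By (4.1), every contender has the correct thresholded sign wherever $D_j(v^*)\ne0$. Elsewhere, the rounded minimizer has thresholded sign zero. So $\hat\sigma$ is exactly the pattern of $v^*$. For the check loss, (4.2) and $R^7h<\Delta$ similarly give $P=\{j:r_j^*=0\}$.

The minimizer is thus a linear fit on $X$, and nearby coefficient vectors give distinct feasible solutions. By uniqueness, $X$ has full column rank. For the check loss, so does $X_P$. Otherwise the loss would be locally linear along a nonzero vector in its kernel, contradicting uniqueness.

If $X_P$ had more rows than columns, $y_P$ would lie in a proper subspace determined by $(x,z)$. There are finitely many choices of $J$ and $P$, so this has probability zero. For either loss, Stage 3 therefore recovers the minimizer, and check 1 succeeds.

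The optimality conditions for the convex problem on $X$ give a subgradient vector orthogonal to the columns of $X$. There is only one such vector, by invertibility of $X_P$ for the check loss and by differentiability for the squared loss. It is the computed $w$, so check 2 succeeds.

For a pair $(j,s)$ in check 3, the minimizer remains a local minimizer when we also allow nonnegative multiples of $su_j$, because all nearby fits of this form are feasible. The optimality conditions for this enlarged convex problem give a subgradient vector orthogonal to $X$ whose inner product with $su_j$ is nonpositive. That vector must again be $w$. So check 3 succeeds.

The procedure therefore stops no later than the first mesh with $2R^{10}h\le\Delta$. Both $R$ and $1/\Delta$ are at most $Q^C$. Computing $R$, running the dynamic programs and solving the linear systems all take at most $Q^C$ operations, which is the stated bound. ∎

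*Proof of Corollary 4.4.* Apply Theorem 4.1, or Theorem 4.3 for the squared loss, with $m=1$, $q=p$ and failure probability $\delta/N$ to each of the at most $N$ fits. ∎
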